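# Sample-Length Sensitivity of the Log-periodogram Estimator of the Fractional Parameter: A Law of the Single Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the log-periodogram regression (LPR) estimator $\widehat d_n$, based on $N_n$ frequencies, responds when a stationary Gaussian sample is shortened or lengthened. Deleting about $n/N_n$ observations, a vanishing fraction of the data, moves the estimate by the order of its standard error. If deletions of any larger order are allowed, one of them rejects the true parameter value with probability tending to one. Recursive estimates therefore obey no functional central limit theorem. Their maximum nevertheless has a limit law after a divergent centring, and we identify that law. We also show that the estimator violates the law of the iterated logarithm. Almost surely,

$$\limsup_{n\to\infty}\frac{\pm\sqrt{N_n}(\widehat d_n-d_0)-\sigma_1\sqrt{2\log N_n}}{\sqrt{2\log\log n}}=\sigma_0,$$

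where $\sigma_0^2\approx0.3312$ and $\sigma_1^2\approx0.0800$ are explicit universal constants whose sum is the familiar asymptotic variance $\pi^2/24$.

*Keywords:* Long memory; log-periodogram regression; jackknife sub-samples; recursive estimation; Gaussian maxima; almost sure convergence.

*MSC2020 subject classifications:* Primary 62M10, 62M15; Secondary 60F15, 60G70.

## 1 Introduction

Series as different as river flows, inflation rates and financial volatilities have autocorrelations that die out very slowly. A standard model for such a series has spectral density

$$f(\lambda)=|2\sin(\lambda/2)|^{-2d_0}f^*(\lambda),\qquad \lambda\in[-\pi,\pi],\tag{1}$$

where $|d_0|<1/2$ measures persistence and $f^*$ collects the short run dynamics.

The log-periodogram regression (LPR) estimator $\widehat d_n$ of Geweke and Porter-Hudak (1983) recovers $d_0$ from the lowest $N_n$ Fourier frequencies without a model for $f^*$. For Gaussian data,

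$$T_n=\sqrt{N_n}(\widehat d_n-d_0)\to^D N(0,\pi^2/24);$$

see Robinson (1995), who trims the lowest frequencies, and Hurvich, Deo and Brodsky (1998). Later work relaxes Gaussianity (Velasco, 2000; Faÿ, 2010), reduces the bias (Andrews and Guggenberger, 2003; Guggenberger and Sun, 2006), and averages periodograms over epochs of equal length (Reisen, Moulines, Soulier and Franco, 2007). Each of these analyses uses one grid of Fourier frequencies at a time.

The jackknife of Nadarajah, Martin and Poskitt (2019) brings different grids together, because it combines estimators from samples of different lengths. In their Remark 2, they set aside the sub-samples of length $n-m+1$ used by Chambers (2013) as being too close to the full sample. This prompts a question that appears not to have been asked: *how many observations must be removed before the LPR estimate changes, and how far can it be moved by varying the sample length?*

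For a sample mean the answers are classical. Removing $o(n)$ observations from the end has a negligible effect on the standardized statistic, the recursive statistics converge as a process, and the largest excursions have order $\sqrt{\log\log n}$. We prove that all three statements fail for the LPR estimator, and we find what replaces each of them.

1. The critical number of deletions is $n/N_n$. On this scale the estimates converge to a stationary Gaussian process.
2. The recursive statistics oscillate across a band of half-width $\sigma_1\sqrt{2\log N_n}$, whose centre converges to a continuous Gaussian process. Moving-block statistics of a common length, by contrast, remain bounded.
3. The exact almost sure rate of $\widehat d_n$ is $\sqrt{\log N_n/N_n}$. The iterated logarithm appears only in the second term.

The cause is the movement of the grid. Deleting $h$ observations shifts the $j$th Fourier frequency by about $jh/n$ grid spacings. The part of the log-periodogram that is linear in the periodogram is insensitive to this shift once it is summed over frequencies. The remainder is partly renewed by it.

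Several earlier results are related to ours. Reschenhofer and Mangat (2021) show that non-Fourier frequencies can improve estimators of $d_0$, which reflects the same sensitivity at a fixed sample size. Cuny, Merlevède and Peligrad (2013) prove that the periodogram at a fixed frequency does obey a law of the iterated logarithm. Single-logarithm laws are known for arrays with independent rows (Hu and Weber, 1992), whereas here one arises from a single growing sample. To our knowledge, neither the exact almost sure rate of the LPR estimator nor the limit law of its recursive maximum has been obtained before.

The proofs rest on a Gaussian approximation that holds simultaneously over all sub-samples of length at least $\sqrt n$, with no trimming, tapering or pooling. It uses the interpolation method for maxima found in Nourdin, Peccati and Viens (2014), Chernozhukov, Chetverikov and Kato (2015) and Koike (2019). The logarithm is too singular for that method to apply directly, and we remove its singular part with an inequality of Chen, Dafnis and Paouris (2015). The dilogarithmic covariance of two Gaussian log-moduli, which we also use, is well known; see, for example, Shiffman and Zelditch (2008).

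Section 2 defines the estimators and the limiting quantities. Section 3 states the results, and Section 4 discusses them. The theorems are proved in Appendix A, and the two propositions on which they rest are proved in Appendix B. We write $\to^P$ and $\to^D$ for convergence in probability and in distribution. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $f$ and on quantities declared fixed, but not on $n$ or on the sub-sample.

## 2 Log-periodogram regression in sub-samples

### 2.1 The sub-sample estimators

A *block* is a set $S=\{s+1,\dots,s+l\}$ of consecutive positive integers. Its Fourier frequencies are $\mu_j=2\pi j/l$, and its periodogram is

$$I_S(\mu)=\frac1{2\pi l}\Big|\sum_{t\in S}Y_te^{-\imath\mu t}\Big|^2.$$

Let $x_j=\log(2\sin(\mu_j/2))$ and $a_j=x_j-\bar x$ for $j=1,\dots,N_l$. The LPR estimator for the block and its standardized version are

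$$\widehat d_S=-\frac{\sum_j a_j\log I_S(\mu_j)}{2\sum_j a_j^2},\qquad T_S=\sqrt{N_l}\,(\widehat d_S-d_0).$$

When $S=\{1,\dots,l\}$ we write $l$ in place of $S$, and call $T_l$ a *recursive* statistic. The following assumptions are in force throughout.

**(A.1)** The process $\{Y_t\}$ is stationary and Gaussian, with arbitrary mean and with spectral density (1), where $|d_0|<1/2$.

**(A.2)** The function $f^*$ is even, bounded above and away from zero, and twice continuously differentiable near the origin.

**(A.3)** The bandwidth is $N_l=\lfloor l^\alpha\rfloor$ for a fixed $\alpha\in(0,4/5)$.

These conditions cover the stationary and invertible Gaussian ARFIMA models. The upper limit on $\alpha$ is the usual one that makes the bias negligible.

### 2.2 The limiting constants and processes

Put

$$\mathrm{Li}(y)=\sum_{k\ge1}\frac{y^k}{k^2},\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x},\qquad w(u)=-\frac{1+\log u}{2},$$

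so that $\int_0^1w=0$ and $\int_0^1w^2=1/4$. For $0\le r\le1$ define

$$P_r(x)=\sum_{j\in\mathbb Z}\mathrm{Li}\big(r\operatorname{sinc}^2(x-j)\big),\qquad \Lambda(r)=\int_0^1P_r(x)\,dx=\sum_{k\ge1}\frac{s_kr^k}{k^2}.$$

Here $s_k=\int_{\mathbb R}\operatorname{sinc}^{2k}x\,dx$ takes the values $1,\ 2/3,\ 11/20,\dots$, and $P_r$ is even with period one. The two constants of the paper are

$$\sigma_0^2=\frac14\int_{\mathbb R}\mathrm{Li}(\operatorname{sinc}^2x)\,dx\approx0.3312,\qquad \sigma_1^2=\frac{\pi^2}{24}-\sigma_0^2\approx0.0800.\tag{2}$$

We write $b_n=\sigma_1\sqrt{2\log N_n}$.

Two centred Gaussian processes with continuous paths will appear. The first, $X$, is stationary with autocovariance

$$R(\tau)=\int_0^1w(u)^2P_1(\tau u)\,du.$$

The second, $U$, is indexed by $(0,1]$ and has covariance

$$\operatorname{Cov}(U(u),U(u'))=\Omega(u/u')\quad(u\le u'),\qquad \Omega(r)=\tfrac14r^{-\alpha/2}\Lambda(r).$$

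In logarithmic time, $U$ is a sum of independent Ornstein–Uhlenbeck processes with variances $s_k/(4k^2)$ and rates $k-\alpha/2$. Its variance is $\sigma_0^2$. Neither process depends on $d_0$ or $f^*$.

## 3 Asymptotic results

### 3.1 Joint behaviour of the full-sample and sub-sample estimators

For blocks $S$ and $S'$ of lengths $l$ and $l'$, let

$$v_{l,j}=\frac{w(j/N_l)}{\sqrt{N_l}},\qquad \rho_{jk}=\frac1{\sqrt{ll'}}\sum_{t\in S\cap S'}e^{-2\pi\imath t(j/l-k/l')},$$

and

$$\Gamma(S,S')=\sum_{j=1}^{N_l}\sum_{k=1}^{N_{l'}}v_{l,j}v_{l',k}\,\mathrm{Li}(|\rho_{jk}|^2).\tag{3}$$

Appendix B shows that $\Gamma$ is a covariance function. Let $(Z_S)$ be a centred Gaussian family with this covariance, and let $\mathcal S_n$ be the set of blocks in $\{1,\dots,n\}$ of length at least $\sqrt n$.

**Proposition 1.** *Fix $p\ge1$. Let each coordinate of $M:\mathbb R^{\mathcal S_n}\to\mathbb R^p$ be a maximum or minimum of at most $n^4$ affine functions, each having linear coefficients of absolute sum at most two. Then, uniformly in $M$, the Lévy–Prokhorov distance between the laws of $M((T_S)_{S\in\mathcal S_n})$ and $M((Z_S)_{S\in\mathcal S_n})$ is $O(n^{-c})$.*

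Questions about extremes of the estimators thus become questions about $\Gamma$.

**Proposition 2.** *Fix $a\in(0,1)$. For $l\le l'$ write $r=l/l'$ and $N'=N_{l'}$.*

*(i) Uniformly over $an\le l\le l'\le n$,*

$$\Gamma(l,l')=\frac{r^{-\alpha/2}}{N'}\sum_{k=1}^{N'}w\Big(\frac k{N'}\Big)\,w\Big(\frac{r^{1-\alpha}k}{N'}\Big)P_r(kr)+O(n^{-c}).\tag{4}$$

*(ii) Uniformly over the same range,*

$$\Gamma(l,l')=R\big(N'(1-r)\big)+O\big((1-r)^{1/2}+n^{-c}\big).\tag{5}$$

*(iii) For all $2\le l\le l'$, we have $|\Gamma(l,l')|\le Cr^{1/2}$.*

*(iv) If $S$ has length $l$ and $S'=S+s$ with $s\ge0$, then $\operatorname{Var}(Z_S-Z_{S'})\le C(s/l)^{1/2}$.*

**Remark 1.** Take $l'=n$ and $l=n/m$ with $m$ a fixed integer. Then $P_{1/m}(k/m)$ is periodic in $k$. Also $P_r\ge r$, because $\sum_j\operatorname{sinc}^2(x-j)=1$. Hence $(T_{n/m},T_n)$ is asymptotically normal with covariance

$$\frac{m^{\alpha/2}}{4m}\sum_{k=1}^mP_{1/m}(k/m)\ \ge\ \frac{m^{\alpha/2-1}}4>0.$$

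The asymptotic independence asserted in Theorem 4(i) of Nadarajah, Martin and Poskitt (2019) therefore does not hold. No result of that paper is used here.

### 3.2 Deleting a vanishing fraction of the sample

**Theorem 1.** *Let $0\le H_n\le n/2$ be integers, and put $D_n=H_nN_n/n$. All maxima and minima below are over $0\le h\le H_n$.*

*(i) For every $A>0$, the process $\tau\mapsto T_{n-\lfloor\tau n/N_n\rfloor}$ converges weakly to $X$ in the Skorokhod space on $[0,A]$.*

*(ii) We have $\max_h|T_{n-h}-T_n|\to^P0$ if and only if $D_n\to0$. If $D_n\to\infty$, then*

$$\max_hT_{n-h}\to^P+\infty\qquad\text{and}\qquad\min_hT_{n-h}\to^P-\infty.$$

*(iii) If $H_n=\lfloor n^\gamma\rfloor$ with $1-\alpha<\gamma<1$, then, for a single standard normal variable $g$,*

$$\Big(\max_hT_{n-h}-\sigma_1\sqrt{2\log D_n},\ \ \min_hT_{n-h}+\sigma_1\sqrt{2\log D_n}\Big)\to^D(\sigma_0g,\ \sigma_0g).$$

For the common choice $\alpha=0.65$, the critical number of deletions is $n^{0.35}$. An analyst who may drop more than this order of final observations can, in large samples, reject the true value of $d_0$ in either direction at any fixed level. Part (iii) adds that the range of the attainable statistics is deterministic up to $o_P(1)$.

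**Remark 2.** If $h=o(n)$ and $hN_n/n\to\infty$, then (5) shows that the limiting law of $(T_{n-h},T_n)$ has correlation $24\sigma_0^2/\pi^2\approx0.805$, although the two samples share almost all their observations. The logarithm is responsible. Replacing $\mathrm{Li}(y)$ by its linear term $y$ would give $P_1\equiv1$ and a constant function $R$.

### 3.3 Recursive and moving-block estimates

**Theorem 2.** *For $0<a<a'\le1$,*

$$\Big(\max_{an<l\le a'n}T_l-b_n,\ \ \min_{an<l\le a'n}T_l+b_n\Big)\to^D\Big(\max_{[a,a']}U,\ \ \min_{[a,a']}U\Big).$$

*The convergence holds jointly over any finite collection of such intervals. In particular,*

$$\max_{an<l\le n}|T_l|-b_n\to^D\max_{[a,1]}|U|.\tag{6}$$

The oscillation of $u\mapsto T_{\lfloor nu\rfloor}$ diverges on every interval, so this process is not tight. A stability check that compares the recursive statistics with a fixed critical value has asymptotic size one.

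Equation (6) supplies the correction. If $q$ is the appropriate quantile of $\max_{[a,1]}|U|$, the intervals

$$\widehat d_l\pm\frac{b_n+q}{\sqrt{N_l}},\qquad an<l\le n,$$

have asymptotically exact simultaneous coverage. The quantile depends only on the level, $a$ and $\alpha$.

Blocks of a common length share one frequency grid, and they behave differently.

**Theorem 3.** *Fix $a\in(0,1)$, let $an\le l_n\le n$, and put $S_s=\{s+1,\dots,s+l_n\}$ for $0\le s\le n-l_n$. Then $\max_s|T_{S_s}|=O_P(1)$. Moreover, if $H_n=o(n)$, then*

$$\max_{|s-s'|\le H_n}|T_{S_s}-T_{S_{s'}}|\to^P0.$$

### 3.4 The almost sure rate of convergence

**Theorem 4.** *With probability one, for either choice of sign,*

$$\limsup_{n\to\infty}\frac{\pm T_n-\sigma_1\sqrt{2\log N_n}}{\sqrt{2\log\log n}}=\sigma_0.$$

*Consequently $\widehat d_n$ is strongly consistent, and almost surely*

$$\limsup_{n\to\infty}\sqrt{\frac{N_n}{2\log N_n}}\;|\widehat d_n-d_0|=\sigma_1.$$

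The two terms correspond to the two parts of the variance in (2). The part $\sigma_1^2$ is renewed on the order of $N_n$ times while the sample size doubles, which produces the single logarithm. The part $\sigma_0^2$ is renewed only when the sample size is multiplied, which produces the iterated logarithm.

## 4 Discussion

About one fifth of the asymptotic variance of the LPR estimator is due to where the Fourier grid happens to fall. This component cannot be distinguished in the limit law at a single sample size. It governs the extremes once many sample lengths are compared, as happens in recursive estimation, in deletion diagnostics and in sub-sampling with unequal lengths.

The results are asymptotic, and we make no claim about their finite sample accuracy. As an indication of scale, $n=576$ and $\alpha=0.65$ give $N_n=62$ and $n/N_n\approx9$. They also give $b_n\approx0.81$, or about 1.3 asymptotic standard deviations. Extreme value approximations converge slowly, so critical values may be better obtained by simulating the Gaussian family with covariance (3), which contains no unknown parameters.

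Our proofs use Gaussianity of the data. Extensions to linear processes, and to the bias-reduced estimators cited in the Introduction, are left open.

## Appendix A: Proofs of Theorems and Lemmas

Throughout the appendices $n$ is large and $\Delta=(\log n)^{-4}$. We use Gaussian concentration, Dudley's entropy bound, Slepian's inequality and the equivalence of moments for Rademacher chaos; see Ledoux and Talagrand (1991).

Slepian's inequality is used in the following form. If $p$ jointly Gaussian standard variables have pairwise correlations at most $\varrho\in[0,1]$, their maximum is stochastically at least

$$\sqrt{1-\varrho}\,\max_{1\le i\le p}g_i+\sqrt\varrho\,g_0,\tag{7}$$

where $g_0,g_1,\dots$ are independent standard normal variables.

**Lemma 1.** *For $y,\delta\in[0,1]$,*

$$0\le\mathrm{Li}(y)-\mathrm{Li}((1-\delta)y)\le Cy\delta^{1/2}.\tag{8}$$

*The functions $(r,x)\mapsto P_r(x)$, $\Lambda$ and $R$ are bounded and Hölder continuous of order $1/2$. Moreover, $R(0)=\pi^2/24$, $R(\tau)<R(0)$ for $\tau\ne0$, $\sigma_1>0$, and*

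$$|R(\tau)-\sigma_0^2|\le C(1+|\tau|)^{-1/2}.\tag{9}$$

**Proof.** Inequality (8) follows term by term from $1-(1-\delta)^k\le(k\delta)^{1/2}$. Equivalently, $\mathrm{Li}(y)-\mathrm{Li}(y')\le C\{y(y-y')\}^{1/2}$ for $y'\le y$.

For $x\in[0,1]$, both $\operatorname{sinc}^2(x-j)$ and its derivative are $O((1+j^2)^{-1})$. The $j$th term of $P_r(x)$ therefore has supremum and Hölder constant $O((1+j^2)^{-1})$. Summation and periodicity give the claim for $P$, and integration gives it for $\Lambda$ and $R$.

We have $\sum_j\operatorname{sinc}^2(x-j)=1$, and $\mathrm{Li}(y)<\pi^2y/6$ for $0<y<1$. Hence $P_1(x)\le\pi^2/6$, with equality exactly at the integers. This proves the statements about $R(0)$ and $\sigma_1$.

Finally, $R(\tau)-\sigma_0^2=\int_0^1w(u)^2\{P_1(\tau u)-\Lambda(1)\}\,du$. For $\tau\ge2$, the integral over $(0,1/\tau)$ is $O(\tau^{-1}\log^2\tau)$. Integration by parts gives the same bound for the rest, since $P_1-\Lambda(1)$ has a bounded primitive. ∎

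By a *run* we mean a set $B$ of consecutive sample lengths. Write $\bar Z_B$ for the average of $Z_l$ over $l\in B$.

**Lemma 2.** *Fix $a,\vartheta,\epsilon>0$. Let $B\subset[an,n]$ be a run with $L\le2n\Delta^2$ elements, and suppose that $D=LN_n/n\ge n^\vartheta$. Then, uniformly in $B$, $\operatorname{Var}\bar Z_B=\sigma_0^2+O(\Delta)$ and, for either sign,*

$$\Pr\Big(\Big|\max_{l\in B}\{\pm(Z_l-\bar Z_B)\}-\sigma_1\sqrt{2\log D}\Big|>\epsilon\Big)=O(\Delta^3).$$

**Proof.** For $l,l'\in B$ put $\tau=|l-l'|N_n/n$. The argument of $R$ in (5) lies between two constant multiples of $\tau$, and $1-r=O(\Delta^2)$. Lemma 1 gives

$$\Gamma(l,l')=\frac{\pi^2}{24}+O(\Delta+\tau^{1/2}),\qquad \Gamma(l,l')=\sigma_0^2+O\big(\Delta+(1+\tau)^{-1/2}\big).$$

The average of $(1+\tau)^{-1/2}$ over $l'\in B$ is $O(D^{-1/2})=O(\Delta)$. Thus $\operatorname{Cov}(Z_l,\bar Z_B)$ and $\operatorname{Var}\bar Z_B$ both equal $\sigma_0^2+O(\Delta)$. The residuals $V_l=Z_l-\bar Z_B$ therefore satisfy

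$$\begin{aligned}\operatorname{Var}V_l&=\sigma_1^2+O(\Delta),\\ \operatorname{Var}(V_l-V_{l'})&=O(\Delta)\quad\text{if }\tau\le\Delta^2,\\ \operatorname{Cov}(V_l,V_{l'})&=O(\Delta)\quad\text{if }\tau\ge\Delta^{-2}.\end{aligned}$$

By symmetry it suffices to treat the plus sign.

*Upper bound.* Choose at most $CD\Delta^{-2}$ points of $B$ so that every $l\in B$ is within $\tau$-distance $\Delta^2$ of one of them. By the Gaussian tail bound, the maximum over these points exceeds $\sigma_1\sqrt{2\log D}+\epsilon/2$ with probability at most $C\Delta^{-2}e^{-c\sqrt{\log n}}$. The probability that some $V_l$ differs by more than $\epsilon/2$ from the value at its nearest chosen point is at most $2ne^{-c/\Delta}$. Both bounds are $O(\Delta^3)$.

*Lower bound.* Choose $p\asymp D\Delta^2$ points of $B$ at mutual $\tau$-distance at least $\Delta^{-2}$. Apply (7) to the standardized residuals with $\varrho=C\Delta$. For fixed $\epsilon'>0$,

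$$\Pr\Big(\max_{i\le p}g_i\le\sqrt{2\log p}-\epsilon'\Big)\le\exp\Big\{-c(\log n)^{-1/2}e^{c\sqrt{\log n}}\Big\},$$

and $\Pr(\sqrt\varrho\,|g_0|>\epsilon')\le2e^{-c/\Delta}$. Both bounds are $O(\Delta^3)$. Since $\sqrt{2\log p}=\sqrt{2\log D}+o(1)$ and $\Delta\sqrt{\log n}\to0$, the result follows. ∎

**Proof of Theorem 1.** By Proposition 1 we may replace $T$ by $Z$ in finite-dimensional distributions, extremes and moduli of continuity.

(i) Equation (5) shows that the covariances converge to $R(\tau-\tau')$. In particular $R$ is positive definite, and $X$ has a continuous version by Lemma 1.

For distinct lengths $l,l'$ in the range concerned, $\tau=|l-l'|N_n/n$ lies in $[n^{-1},A]$, and $1-r=O(1/N_n)$. Hence

$$\operatorname{Var}(Z_l-Z_{l'})\le C(\tau^{1/2}+n^{-c})\le C\tau^{c'}$$

for some $c'>0$. Dudley's bound now gives asymptotic equicontinuity.

(ii) If $D_n\to0$, the claim follows from equicontinuity. Otherwise $D_n\ge\tau>0$ along a subsequence, and $X(\tau)-X(0)$ is non-degenerate by Lemma 1.

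Suppose that $D_n\to\infty$. For fixed $x$, $p$ and $\tau>0$, part (i) gives

$$\liminf_n\Pr\Big(\max_hT_{n-h}>x\Big)\ge\Pr\Big(\max_{1\le i\le p}X(i\tau)>x\Big).$$

By (9), as $\tau\to\infty$ the right side tends to $\Pr(\sigma_0g_0+\sigma_1\max_{1\le i\le p}g_i>x)$. This tends to one as $p\to\infty$. The minimum is treated in the same way.

(iii) Apply Lemma 2, with both signs, to $B=\{n-H_n,\dots,n\}$. With $Z$ in place of $T$, both coordinates equal $\bar Z_B+o_P(1)$, and $\bar Z_B\to^D\sigma_0g$. ∎

**Proof of Theorem 2.** Again it suffices to consider $Z$. Let $a$ be the smallest endpoint of the given intervals. Partition the integers in $(an,n]$ into runs $B_1,\dots,B_K$ with sizes between $n\Delta^2$ and $2n\Delta^2$, in such a way that each given range of lengths is a union of runs. Then $K\le\Delta^{-2}$, and $\sigma_1\sqrt{2\log D}=b_n+o(1)$ uniformly over the runs. Lemma 2 and a union bound give, for either sign,

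$$\Pr\Big(\max_{i\le K}\Big|\max_{l\in B_i}\{\pm(Z_l-\bar Z_{B_i})\}-b_n\Big|>\epsilon\Big)=O(\Delta).\tag{10}$$

It remains to find the limits of the extremes of the averages $\bar Z_{B_i}$. Put $u_i=(\max B_i)/n$. We claim that

$$\operatorname{Cov}(\bar Z_{B_i},\bar Z_{B_{i'}})=\Omega(u_i/u_{i'})+O(\Delta),\qquad i\le i'.\tag{11}$$

For $i=i'$ this is part of Lemma 2. For $i<i'$, fix $l'\in B_{i'}$ and average (4) over $l\in B_i$. Everywhere except in the argument $kr$, we may replace $r$ by $r_0=u_i/u_{i'}$ at a cost of $O(\Delta)$, by Lemma 1.

The argument $kl/l'$ runs through an arithmetic progression with step $k/l'$. Periodicity and Hölder continuity give

$$\frac1{|B_i|}\sum_{l\in B_i}P_{r_0}(kl/l')=\Lambda(r_0)+O\Big(\Big(\frac k{l'}\Big)^{1/2}+\frac{l'}{k|B_i|}\Big).$$

This error is $O(n^{-c})$ for $\sqrt{N'}\le k\le N'$, and the smaller values of $k$ contribute $O(n^{-c})$ to (4). The remaining Riemann sum is within $O(n^{-c})$ of

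$$\int_0^1w(u)\,w(r_0^{1-\alpha}u)\,du=\frac14,$$

where we used that $w(r_0^{1-\alpha}u)-w(u)$ is constant and $\int_0^1w=0$. This proves (11).

Thus the Gaussian vectors $(\bar Z_{B_i})$ and $(U(u_i))$ have covariances that differ entrywise by $O(\Delta)$. Apply the interpolation identity (19) and the smoothing in Step 5 of Appendix B, with $\Theta$ equal to a constant covariance matrix. The expectations of the smoothed indicators differ by $O(\epsilon^{-2}\Delta\log n)$, which tends to zero for each $\epsilon>0$. The vectors of extremes therefore have the same weak limits. Continuity of $U$ completes the proof. ∎

**Proof of Theorem 3.** Index $Z_{S_s}$ by $s/l_n\in[0,1/a]$. The variances are bounded, and Proposition 2(iv) controls the increments uniformly in $n$. Dudley's bound gives both assertions for $Z$, and Proposition 1 transfers them to $T$. ∎

**Proof of Theorem 4.** Write $\lambda_n=\sqrt{2\log\log n}$ and fix $\epsilon\in(0,1/2)$. We treat the plus sign. The other is identical, because $Z$ is symmetric.

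*Upper bound.* Use the partition from the proof of Theorem 2 with $a=1/2$. The variable $\max_i\bar Z_{B_i}$ converges in law, so its median is bounded. Its constituents have variance $\sigma_0^2+O(\Delta)$. Gaussian concentration therefore gives, for large $n$,

$$\Pr\Big(\max_i\bar Z_{B_i}>(1+\epsilon)\sigma_0\lambda_n\Big)\le(\log n)^{-1-\epsilon}.$$

By (10) and Proposition 1,

$$\Pr\Big(\max_{n/2<l\le n}T_l>b_n+(1+\epsilon)\sigma_0\lambda_n+2\Big)\le(\log n)^{-1-\epsilon}+O(\Delta)+O(n^{-c}).$$

The right side is summable along $n=2^k$. Uniformly over $n/2<l\le n$, we have $b_l=b_n+o(1)$ and $\lambda_l/\lambda_n\to1$. By the Borel–Cantelli lemma, the limit superior is at most $(1+\epsilon)\sigma_0$ almost surely.

*Lower bound.* Fix a large integer $Q$, and let $n_1<\dots<n_p$ be the powers of $Q$ in $[2\sqrt n,n]$. Then $p\asymp\log n$. Let $B^{(k)}$ be the run of $\lceil n_k/\log^8n_k\rceil$ lengths ending at $n_k$. Apply Lemma 2 at each sample size $n_k$. With probability $1-O(p\Delta^3)$,

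$$\max_{l\in B^{(k)}}(Z_l-b_l)\ge\bar Z_{B^{(k)}}-1\qquad\text{for all }k\le p.$$

These averages have variances tending uniformly to $\sigma_0^2$. By Proposition 2(iii), their pairwise correlations are at most $CQ^{-1/2}$, with $C$ independent of $Q$. Since $\sqrt{2\log p}\sim\lambda_n$, comparison with (7) shows that, for $Q$ large enough,

$$\Pr\Big(\max_k\bar Z_{B^{(k)}}\ge(1-\epsilon)\sigma_0\lambda_n\Big)\to1.$$

Now apply Proposition 1 to $\max_{\sqrt n\le l\le n}(T_l-b_l)$. As $\lambda_l\le\lambda_n$ in this range,

$$\Pr\big(T_l-b_l\ge(1-2\epsilon)\sigma_0\lambda_l\ \text{ for some }l\ge\sqrt n\big)\to1.$$

These events decrease with $n$, so their intersection has probability one. The inequality therefore holds for infinitely many $l$ almost surely. Letting $\epsilon\downarrow0$ along a sequence completes the proof. ∎

## Appendix B: Additional technical results

We repeatedly use Schur's test: a non-negative matrix with row sums at most $A_1$ and column sums at most $A_2$ has operator norm at most $\sqrt{A_1A_2}$.

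For a fixed block, the vectors $l^{-1/2}1_S(t)e^{-\imath\mu_jt}$ are orthonormal, and $\rho_{jk}$ is an inner product of two such vectors from different blocks. Bessel's inequality gives

$$\sum_k|\rho_{jk}|^2\le1,\qquad\sum_j|\rho_{jk}|^2\le\frac{|S\cap S'|}{l'}\le1.\tag{12}$$

Also, $\sum_jv_{l,j}^2\le C$.

### Evaluation of the covariances

**Proof of Proposition 2.** (i) Summing the geometric series gives

$$|\rho_{jk}|^2\operatorname{sinc}^2(j/l-k/l')=r\operatorname{sinc}^2(j-kr).$$

Here $|j/l-k/l'|\le CN_n/n$. By (8), (12) and Schur's test, replacing $\mathrm{Li}(|\rho_{jk}|^2)$ in (3) by

$$A_{jk}=\mathrm{Li}\big(r\operatorname{sinc}^2(j-kr)\big)\le C(1+|j-kr|)^{-2}$$

costs $O(N_n/n)$. The matrix $(A_{jk})$ has bounded row and column sums, because $r\ge a$.

Let $J=\lfloor N'^{1/4}\rfloor$. By Schur's test, the terms with $|j-kr|>J$ contribute $O(1/J)$. Those with $k\notin[J^2,N'-J^2]$ contribute $O(JN'^{-1/2}\log n)$.

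For the remaining $k$, every integer $j$ with $|j-kr|\le J$ lies in $[1,N_l]$, since $rN'\le l^\alpha\le N_l+1$. For such $j$ we have $j=kr(1+O(1/J))$. As $N_l=r^\alpha N'(1+O(1/N'))$,

$$v_{l,j}=r^{-\alpha/2}N'^{-1/2}\big\{w(r^{1-\alpha}k/N')+O(1/J)\big\}.$$

Furthermore, $\sum_{|j-kr|\le J}A_{jk}=P_r(kr)+O(1/J)$. Sum over $k$ and restore the omitted values of $k$, at a cost of $O(J^2\log^2n/N')$. This gives (4).

(ii) Put $\delta=1-r$ and $\tau=N'\delta$. Evenness and periodicity give $P_r(kr)=P_r(\tau k/N')$. Replacing the remaining occurrences of $r$ in (4) by one costs $O(\delta^{1/2})$. The function $u\mapsto P_1(\tau u)$ varies by $O(\delta^{1/2})$ on each interval $((k-1)/N',k/N']$. The step function with values $w(k/N')^2$ on these intervals is within $O(n^{-c})$ of $w^2$ in $L^1$. This proves (5).

(iii) Use (12), the bound $\mathrm{Li}(y)\le\pi^2y/6$, and Schur's test.

(iv) We may assume $s\le l$. Then $\rho_{jj}=1-s/l$, so by (12) the off-diagonal row and column sums of $(|\rho_{jk}|^2)$ are at most $2s/l$. Since $\Gamma(S,S)=\Gamma(S',S')=\mathrm{Li}(1)\sum_jv_{l,j}^2$, the claim follows from (8) and Schur's test. ∎

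### Simultaneous Gaussian approximation

**Proof of Proposition 1.** Identify $\mathbb C$ with $\mathbb R^2$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put

$$\eta=n^{-\alpha/20},\qquad\nu=n^{-\alpha/4}\log n.$$

All bounds are uniform over $S\in\mathcal S_n$. When one block is considered, we write $N=N_l$ and $v_j=v_{l,j}$.

*Step 1: Coupling with complex white noise.* Let $\widetilde W$ be circular complex Gaussian white noise on $(-\pi,\pi)$, with $E|d\widetilde W|^2=d\omega$. Let $W=\widetilde W$ on $(0,\pi)$, extended by $dW(-\omega)=\overline{dW(\omega)}$. Only laws are at issue, so we may take

$$Y_t-EY_t=\int e^{\imath t\omega}f(\omega)^{1/2}\,dW,\qquad\varepsilon_t=(2\pi)^{-1/2}\int e^{\imath t\omega}\,d\widetilde W.$$

The $\varepsilon_t$ are independent standard circular complex normal variables. For $j\le N$ and $\mu=\mu_j$, define

$$\kappa(\omega)=(2\pi l)^{-1/2}\sum_{t\in S}e^{\imath t(\omega-\mu)},\qquad\phi(\omega)=\{f(\omega)/f(\mu)\}^{1/2},$$

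$$\xi_j=\int\kappa\phi\,dW,\qquad\zeta_j=\int\kappa\,d\widetilde W=l^{-1/2}\sum_{t\in S}\varepsilon_te^{-\imath\mu t},\qquad e_j=\xi_j-\zeta_j.$$

Then $|\xi_j|^2=I_S(\mu_j)/f(\mu_j)$, and $\zeta_1,\dots,\zeta_N$ are independent standard circular normal variables. We claim that

$$E|e_j|^2\le\frac Cj,\qquad\|\operatorname{Cov}(e_j,\zeta_j)\|\le\frac{C\log(2j)}j,\tag{13}$$

where the covariance is a real $2\times2$ matrix. The argument is of the kind used by Robinson (1995, Theorem 2).

Let $\mathcal I=[\mu/2,3\mu/2]$. On $[-\pi,\pi]$,

$$|\kappa(\omega)|\le Cl^{-1/2}\min(l,|\omega-\mu|^{-1}),\qquad\phi(\omega)\le C|\omega/\mu|^{-d_0}.$$

On $\mathcal I$ we also have $|\phi-1|\le C|\omega-\mu|/\mu$. Hence $|\kappa(\phi-1)|$ on $\mathcal I$, and $|\kappa\phi|$ on $-\mathcal I$, are at most $Cl^{-1/2}\mu^{-1}$. Since $|d_0|<1/2$,

$$\int_{\mathcal I^c}|\kappa|^2(1+\phi^2)\le\frac Cl\int_{\mathbb R}\frac{1+|\omega/\mu|^{-2d_0}}{(|\omega|+\mu)^2}\,d\omega\le\frac Cj.$$

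The first bound in (13) now follows from

$$e_j=\int_{\mathcal I}\kappa(\phi-1)\,d\widetilde W+\int_{\mathcal I^c}\kappa\phi\,dW-\int_{\mathcal I^c}\kappa\,d\widetilde W.$$

For the second, split $\zeta_j$ into its integrals over $\mathcal I^c$ and $\mathcal I$. The former contributes $O(1/j)$ by Cauchy–Schwarz. The latter is correlated only with the parts of $e_j$ carried by $\pm\mathcal I$. It contributes at most $Cl^{-1/2}\mu^{-1}\int_{\mathcal I}|\kappa|\le C\log(2j)/j$.

Three consequences will be used.

- The covariance matrix $\Sigma_j$ of $\xi_j$ equals $\frac12\mathrm{Id}+O(\log(2j)/j)$.
- We have $E|\xi_j|^2\ge c$, as is seen by integrating $|\kappa\phi|^2$ over $|\omega-\mu|\le\pi/l$.
- The covariance matrix of $(\xi_1,\dots,\xi_N)$ has norm at most $1+2\sum_jE|e_j|^2\le C\log n$.

*Step 2: Reduction to a smooth function of white noise.* Define

$$G(z)=\log(|z|^2+\eta^2)-E\log(|\zeta_1|^2+\eta^2),\qquad\chi(z)=\log(1+\eta^2/|z|^2),$$

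and $F_S=\sum_jv_jG(\zeta_j)$. Note that $|\nabla G|\le\eta^{-1}$ and $\|\nabla^2G\|\le C\eta^{-2}$. We show that, for every $q\ge2$,

$$\|T_S-F_S\|_q\le C_qn^{-c},\qquad\text{with $c$ independent of $q$.}\tag{14}$$

Let $\tilde v_j=-\sqrt N\,a_j/(2\sum_ka_k^2)$. By Stirling's formula,

$$a_j=1+\log(j/N)+O(N^{-1}\log N+N^2/l^2).$$

It follows that $\sum_j(\tilde v_j-v_j)^2=O(n^{-c})$ and $|\tilde v_j|+|v_j|\le C\nu$. Since $\sum_j\tilde v_j=0$,

$$\begin{aligned}T_S-F_S={}&\sum_j\tilde v_j\log\frac{f^*(\mu_j)}{f^*(0)}+\sum_j(\tilde v_j-v_j)G(\zeta_j)\\&+\sum_j\tilde v_j\{G(\xi_j)-G(\zeta_j)\}-\sum_j\tilde v_j\{\chi(\xi_j)-E\chi(\zeta_j)\}.\end{aligned}\tag{15}$$

The first sum is $O(N^{5/2}/l^2)=O(n^{-c})$, by (A.2) and (A.3). In the second, the $G(\zeta_j)$ are independent and centred, with moments bounded uniformly in $\eta$. The Marcinkiewicz–Zygmund inequality bounds its $L^q$ norm by $C_qn^{-c}$.

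*The third sum.* By Taylor's theorem and (13), it differs from $\sum_j\tilde v_j\nabla G(\zeta_j)\cdot e_j$ by at most $C_q\eta^{-2}\nu\log n$ in $L^q$. Use Gaussian regression to write

$$e_j=\sum_{k=1}^NK_{jk}\zeta_k+e_j',$$

where the $K_{jk}$ are real $2\times2$ matrices and $(e_j')$ is independent of $(\zeta_k)$. We have $K_{jj}=2\operatorname{Cov}(e_j,\zeta_j)$. By (13), the terms with $k=j$ contribute at most $C_q\eta^{-1}\nu\log^2n$.

To bound the other terms, multiply each $\zeta_k$, and the whole vector $(e_j')$, by independent random signs. The joint law is unchanged. Because $\nabla G$ is odd, these terms form, conditionally, a Rademacher chaos of order two. Equivalence of moments for such a chaos and Minkowski's inequality bound its squared $L^q$ norm by

$$C_q\eta^{-2}\sum_j\tilde v_j^2\Big(\sum_kE|K_{jk}\zeta_k|^2+E|e_j'|^2\Big)=C_q\eta^{-2}\sum_j\tilde v_j^2E|e_j|^2\le C_q\eta^{-2}\nu^2\log n.$$

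*The fourth sum.* Choose a fixed $j_0$ such that $\Sigma_j\ge\frac14\mathrm{Id}$ for $j>j_0$. For $j\le j_0$, some unit projection of $\xi_j$ has variance bounded below. Thus $\chi(\xi_j)$ has bounded moments, and these terms contribute at most $C_q\nu$.

For $j>j_0$, the density of $\xi_j$ is bounded, and it differs from that of $\zeta_j$ by at most $Cj^{-1}\log(2j)e^{-c|z|^2}$. Replacing $E\chi(\zeta_j)$ by $E\chi(\xi_j)$ therefore costs $O(\nu\log^2n)$ in total.

Put $\chi_j=\chi(\xi_j)-E\chi(\xi_j)$. By scaling, $\int_{\mathbb R^2}\chi^2e^{\chi/4}\,dz=C\eta^2$. Hence $E\chi_j^2e^{|\chi_j|/4}\le C\eta^2$, and so

$$Ee^{\theta\chi_j}\le e^{C\theta^2\eta^2},\qquad|\theta|\le1/4.\tag{16}$$

Theorem 1 of Chen, Dafnis and Paouris (2015) contains the following statement. Suppose that centred, jointly Gaussian vectors $\xi_j$ have covariance matrices $\Sigma_j$, and that their joint covariance matrix is at most $p_0\operatorname{diag}(\Sigma_j)$. Then

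$$E\prod_j\psi_j(\xi_j)\le\prod_j\{E\psi_j(\xi_j)^{p_0}\}^{1/p_0}$$

for all non-negative measurable functions $\psi_j$.

By Step 1, this applies to $(\xi_j)_{j>j_0}$ with $p_0=C\log n$. Take $\theta=\pm(\eta\sqrt{p_0})^{-1}$, for which $p_0|\theta|\max_j|\tilde v_j|\to0$. Then (16) gives

$$E\exp\Big(\theta\sum_{j>j_0}\tilde v_j\chi_j\Big)\le\exp\Big(Cp_0\theta^2\eta^2\sum_j\tilde v_j^2\Big)\le C.$$

Consequently $\|\sum_{j>j_0}\tilde v_j\chi_j\|_q\le C_q\eta\sqrt{\log n}$, and (14) is proved. Since $|\mathcal S_n|\le n^2$, a sufficiently large fixed $q$ yields

$$E\max_{S\in\mathcal S_n}|T_S-F_S|=O(n^{-c}).\tag{17}$$

*Step 3: The covariance of $F$.* The pair $(\zeta_{S,j},\zeta_{S',k})$ is jointly circular normal with correlation $\rho_{jk}$. For the Laguerre polynomials $\mathcal L_i$, the classical expansion of the bivariate exponential law (Kibble, 1941) gives

$$E\,\mathcal L_i(|\zeta_{S,j}|^2)\,\mathcal L_{i'}(|\zeta_{S',k}|^2)=1_{\{i=i'\}}|\rho_{jk}|^{2i}.$$

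The $i$th Laguerre coefficient of the logarithm is $-1/i$ for $i\ge1$. Hence $\Gamma$ is the covariance function of the variables $\sum_jv_{l,j}\log|\zeta_{S,j}|^2$.

The coefficients $G_i$ of $G$, regarded as a function of $|z|^2$, satisfy

$$\sum_{i\ge1}(G_i+1/i)^2=\operatorname{Var}\chi(\zeta_1)\le C\eta^2.$$

Thus $\sum_{i\ge1}|G_i^2-i^{-2}|\le C\eta$, and

$$\operatorname{Cov}\big(G(\zeta_{S,j}),G(\zeta_{S',k})\big)=\mathrm{Li}(|\rho_{jk}|^2)+O(\eta|\rho_{jk}|^2).$$

By (12) and Schur's test, $\operatorname{Cov}(F_S,F_{S'})=\Gamma(S,S')+O(\eta)$.

*Step 4: Interpolation.* Let $\Psi(z)=\int_0^1E\nabla G(uz+\sqrt{1-u^2}\,\zeta_1)\,du$. This function is bounded by $\eta^{-1}$ and has Lipschitz constant at most $C\eta^{-2}$. Define

$$\Theta_{SS'}=\sum_{j,k}v_{l,j}v_{l',k}\,\nabla G(\zeta_{S,j})^\top\operatorname{Cov}(\zeta_{S,j},\zeta_{S',k})\,\Psi(\zeta_{S',k}).$$

The Gaussian covariance identity, applied to $(\varepsilon_1,\dots,\varepsilon_n)$, gives

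$$E\{F_{S'}\psi(F)\}=\sum_SE\{\partial_S\psi(F)\,\Theta_{SS'}\}$$

for every continuously differentiable $\psi$ with bounded gradient. In particular, $E\Theta_{SS'}=\operatorname{Cov}(F_S,F_{S'})$.

The vectors $(v_{l,j}\nabla G(\zeta_{S,j}))_j$ and $(v_{l',k}\Psi(\zeta_{S',k}))_k$ have Euclidean norm at most $C\eta^{-1}$. As functions of $(\varepsilon_1,\dots,\varepsilon_n)$ they have Lipschitz constant at most $C\nu\eta^{-2}$, by orthonormality. The cross-covariance matrix that pairs them in $\Theta_{SS'}$ has norm at most one. Hence $\Theta_{SS'}$ has Lipschitz constant at most $C\nu\eta^{-3}$. Gaussian concentration and Step 3 give

$$E\max_{S,S'\in\mathcal S_n}|\Theta_{SS'}-\Gamma(S,S')|\le C\nu\eta^{-3}\sqrt{\log n}+C\eta=O(n^{-c}).\tag{18}$$

Take $Z$ independent of $F$, and put $F^{(u)}=\sqrt u\,F+\sqrt{1-u}\,Z$. Let $\Phi$ be a smooth function such that $\sum_S|\partial_S\Phi|\le A$ and $\sum_{S,S'}|\partial_S\partial_{S'}\Phi|\le A$ everywhere. Integration by parts in $F$ and in $Z$ yields

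$$E\Phi(F)-E\Phi(Z)=\frac12\int_0^1\sum_{S,S'}E\Big[\partial_S\partial_{S'}\Phi(F^{(u)})\{\Theta_{SS'}-\Gamma(S,S')\}\Big]du.\tag{19}$$

Together, (17), (18) and (19) show that $|E\Phi(T)-E\Phi(Z)|\le CAn^{-c}$.

*Step 5: Smoothing the extremes.* Let $0<\epsilon<1$ and $\beta=4\epsilon^{-1}\log n$. Replace each maximum $\max_iy_i$ in $M$ by $\beta^{-1}\log\sum_ie^{\beta y_i}$, and treat minima by changing signs. Each coordinate changes by at most $\epsilon$. Its first and second derivatives have absolute sums at most $2$ and $8\beta$, respectively.

Given a Borel set $\mathcal A\subset\mathbb R^p$, let $\mathcal A^\delta$ denote its closed $\delta$-neighbourhood. Compose the smoothed map with a smooth $[0,1]$-valued function that equals one on $\mathcal A^{\sqrt p\,\epsilon}$ and vanishes outside $\mathcal A^{2\sqrt p\,\epsilon}$. This function can be chosen with first derivatives $O(\epsilon^{-1})$ and second derivatives $O(\epsilon^{-2})$. Step 4 then applies with $A=C\epsilon^{-2}\log n$, and gives

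$$\Pr\{M(T)\in\mathcal A\}\le\Pr\{M(Z)\in\mathcal A^{3\sqrt p\,\epsilon}\}+C\epsilon^{-2}n^{-c}\log n.$$

Taking $\epsilon=n^{-c/4}$ proves the proposition. ∎
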